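# The Critical Window Length for Learning to Control Partially Observed Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

Embed to Control (ETC; Wang et al., 2022) learns a low-rank partially observed Markov decision process (POMDP) while keeping only a short window of observations from each episode. Its guarantee rests on two conditions, future sufficiency and past sufficiency. Later work removed the second condition by fitting entire trajectories. This leaves open whether a learner that keeps only windows can do without it.

We show that the answer changes at a window length of order
$$W^*=(k+1)\,\kappa^2\log(1/\epsilon),$$
where $k$ is the length of the future tests, $\kappa$ is their condition number, and $\epsilon$ is the optimality gap. (i) Below this length, every window learner needs a number of episodes linear, rather than logarithmic, in the size of the model class. If past sufficiency is imposed, the quadratic dependence of ETC on its constant cannot be improved. (ii) Above this length, past sufficiency is unnecessary. A window learner attains a polynomial $\widetilde O(1/\epsilon^2)$ sample complexity, even when good policies must remember the start of the episode until its end. The two lengths match up to an absolute constant when the rank is at least $\kappa$ and $\epsilon$ is small.

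## 1 Introduction

A POMDP is hard to learn because its future depends on its whole history. Wang et al. (2022) address this difficulty by splitting the law of the history into one Bellman operator per step. Their algorithm, ETC, fits each operator to the density of $\ell+k+2$ consecutive observations and discards the rest of the episode. Reinforcement learning thus reduces to density estimation on windows.

The reduction needs two conditions. Future sufficiency says that the next $k+1$ observations identify the state distribution, with condition number $\kappa$. Past sufficiency asks the same of the previous $\ell$ observations, with condition number $\Gamma$. The sample complexity of ETC scales with $\Gamma^2\kappa^4/\epsilon^2$. Chen et al. (2022) later obtained the rate $\kappa^2/\epsilon^2$ without past sufficiency, using the likelihood of complete trajectories. It has not been known whether past sufficiency is an artifact of the earlier analysis or a real cost of using windows.

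We find that it is a real cost up to a critical window length, and that it can be dropped beyond that length. Below the critical length, we construct a hidden chain whose observations are informative about the state it leaves and independent of the state it enters. A window then carries no information about the current state, although the chain remembers its start for about $\kappa^2$ steps.

Above the critical length, one might hope that old observations can be ignored. This fails for $k\ge1$, because a good policy may never run an informative test. We use a different principle. Whenever an action affects the state, a policy can use it to record a feature of the history in the state, where a later window can read it. What remains after accounting for these effects evolves under uniformly random actions, and that part does forget.

**Contributions.**

- We prove an exponential separation between short windows and full trajectories in the model of Wang et al. (2022). The same construction shows that their factor $\Gamma^2/\epsilon^2$ is necessary for short windows (Theorem 5.1).
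- We give a window learner, Imprint to Control (ITC), that needs only future sufficiency. Its sample complexity has no factor exponential in the length of the past (Theorem 5.2).
- We determine the critical window length up to an absolute constant (Corollary 5.3).

**Related Work.** Jin et al. (2020) learn tabular POMDPs with invertible emission matrices from windows of three observations. Liu et al. (2022a,b), Zhan et al. (2022), and Chen et al. (2022) handle more general models through trajectory likelihoods. Uehara et al. (2022) use value link functions to compete with policies of bounded memory, and we borrow these functions. In contrast, ITC sees only windows and competes with all policies.

Chen et al. (2023) prove polynomial lower bounds for revealing POMDPs with full trajectories. Zhang et al. (2026) show that a backward excitation condition is needed to recover model parameters. Our lower bound concerns control, on instances that full trajectories make easy.

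The closest work on window lengths is that of Golowich et al. (2022). For $k=0$, they show that the Bayes filter forgets within $\widetilde O(\min\{\kappa^4\log(1/\epsilon),\kappa^2\log^2(1/\epsilon)\})$ steps, and that the factor $\kappa^2$ is necessary. Dobson et al. (2026) give an example of slow forgetting under a different observability condition. Slow forgetting alone does not make learning from windows hard, since ETC assembles long memories from short windows. Conversely, the models in our upper bound need not forget under the optimal policy.

Our hidden chain combines the population model of Moran (1958) with the idea of posterior matching (Shayevitz and Feder, 2011). The orthogonality argument in the lower bound comes from statistical query theory (Blum et al., 1994).

**Notation.** We write $[d]=\{1,\dots,d\}$ and $o_{1:h}=(o_1,\dots,o_h)$. The vectors $e_q$ form the standard basis, and $\mathbf 1$ is the all-ones vector. We write $\|f\|_Q^2=\mathbb E_Qf^2$ and $D_{\rm H}^2(p,p')=\int(\sqrt p-\sqrt{p'})^2$. The symbol $\widetilde O$ hides logarithms of $A,\kappa,d,H$ and $1/\epsilon$.

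## 2 Partially Observable Markov Decision Process

We use the low-rank model of Wang et al. (2022). There are $A\ge2$ actions, and the state and observation spaces $\mathcal S$ and $\mathcal O$ are arbitrary. Starting from a random $q_0$, step $h$ draws
$$s_h\sim\psi_{h-1}(\cdot\mid q_{h-1}),\qquad o_h\sim\mathbb O_h(\cdot\mid s_h),\qquad q_h\sim\phi_h(\cdot\mid s_h,a_h),$$
where the action $a_h$ is chosen after $o_h$. The bottleneck factor $q_h$ takes at most $d$ values, whose number may vary with $h$. An episode runs until step $H+k$.

The true model $\theta^*$ lies in a known finite class $\Theta$. For a known reward $r:\mathcal O\to[0,1]$, the value of a policy is $V^\pi(\theta)=\mathbb E^{\theta,\pi}\sum_{h=1}^Hr(o_h)$. A policy is $\epsilon$-optimal if its value under $\theta^*$ is within $\epsilon$ of that of the best history-dependent policy.

**Sufficiency Conditions.** Let $z_h=(o_h,a_h,\dots,a_{h+k-1},o_{h+k})$ and
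$$(\mathbb U^\theta_hf)(z_h)=\int\mathbb P^\theta(o_{h:h+k}\mid s_h=s,a_{h:h+k-1})f(s)\,ds.$$
All $L^1$ norms use the counting measure on actions.

**Assumption 2.1 (Future Sufficiency).** For all $\theta\in\Theta$ and $h\in[H]$, there is a kernel $\mathbb U_h^{\theta,\dagger}(s\mid z)$ with $\sup_z\int|\mathbb U_h^{\theta,\dagger}(s\mid z)|\,ds\le\nu$ such that $\mathbb U^{\theta,\dagger}_h\mathbb U^\theta_h$ fixes every density $\psi^\theta_{h-1}(\cdot\mid q)$. We set $\kappa=\nu A^k$.

Wang et al. use the least-squares kernel
$$\mathbb U_h^{\theta,\dagger}(s\mid z)=\psi^\theta_{h-1}(s)^\top G^{-1}p(z),\qquad p(z)=\bigl(\mathbb U^\theta_h\psi^\theta_{h-1}\bigr)(z),\quad G=\int pp^\top.\tag{1}$$
Our upper bound allows any kernel, while our hard instances satisfy the assumption with (1).

**Assumption 2.2 (Past Sufficiency).** Follow any policy up to the observation $o_{h-\ell}$, and then play a fixed action sequence. For all $\theta\in\Theta$ and $h\in[H]$, the map
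$$v\mapsto\sum_qv_q\,\mathbb P^\theta(o_{h-\ell:h-1}\mid q_{h-1}=q,a_{h-\ell:h-1})\in L^1(\mathcal O^\ell\times\mathcal A^\ell)$$
has a left inverse of $1\mapsto1$ norm at most $\gamma$. Observations before step $1$ are blank. We set $\Gamma=\gamma A^\ell$.

**Window Learners.** The following definition describes the kind of data that ETC uses.

**Definition 2.3 (Window Learner).** Before each episode, a *$W$-window learner* chooses an index $i\in\{0,\dots,H-1\}$, a history-dependent roll-in policy for $a_1,\dots,a_i$, and a fixed sequence of later actions. It receives only $o_{i+1},\dots,o_{i+W}$, cut off at the end of the episode. Its choices may be randomized and may depend on all earlier data. It may output any policy.

Rewards are functions of observations, so they too are seen only inside the window. ETC is such a learner with $W=\ell+k+2$, although it does not use the windows that start in the last $\ell$ steps.

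## 3 What a Window Can See

### 3.1 A Chain That Hides Its State from Windows

Let $d$ be even. For $i,j\in[d]$, take the list $1,\dots,d$, add a copy of $i$, delete a copy of $j$, and sort. Let $R_{ij}(y)$ be the $y$-th entry of the result. A *Moran move* from position $x$ emits $(i,j)$ and moves to $y$ with probability
$$d^{-2}\,\mathbb 1\{R_{ij}(y)=x\}.$$
Define $\lambda(x)=(d+1-2x)/d$ and $\sigma(x)=\operatorname{sign}\lambda(x)$. For uniform $x$, both have mean zero and $\mathbb E[\sigma\lambda]=1/2$.

**Lemma 3.1 (Moran Move).** These probabilities sum to one, and the following hold.

1. $\mathbb P(i,j\mid x)=(1+\mathbb 1\{x=i\}-\mathbb 1\{x=j\})/d^2$.
2. If $x$ has law $p$, the posterior of $y$ given $(i,j)$ is proportional to $p\circ R_{ij}$. In particular, a uniform prior gives a uniform posterior.
3. $\mathbb E[\lambda(y)\mid x]=(1-2/d^2)\lambda(x)$.

*Proof.* The proof is in §A.1. ∎

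The first property gives future sufficiency, the second defeats windows, and the third preserves memory for about $d^2$ moves.

**The Hard Class.** Fix $n\ge2$ and $\Delta,\zeta\in[0,1/2]$. Let $\Theta=[M]$, and let $\chi_1,\dots,\chi_M$ be distinct nonconstant $\pm1$ parities on a Boolean cube. They are orthonormal and have mean zero.

Round $t\in\{0,\dots,2n\}$ takes place at step $1+t(k+1)$. All other steps emit a blank and leave the position unchanged. Every observation includes its step index.

- Round $0$ draws a uniform position $x_0\in[d]$ and displays it.
- Round $t\in[2n-1]$ has three parts.
  1. A Moran move from $x_{t-1}$ displays $(i_t,j_t)$ and reaches $y_t$.
  2. If $t\ne n$, set $y'_t=y_t$. If $t=n$, display a uniform point $c$ of the cube, and draw $y'_n$ with probability $\bigl(1+\Delta\chi_\theta(c)\lambda(y_n)\sigma(y'_n)\bigr)/d$.
  3. Display a uniform *hint* $u_t\in[nd]$, called *live* if $u_t\le d$. A live hint sets $x_t=u_t$ with probability $\zeta$. In all other cases, $x_t=y'_t$.
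- The action in round $2n-1$ is read as a sign $b$, with one action meaning $-1$ and the others $+1$. Round $2n$ displays $x_{2n}=x_{2n-1}$ if $b=1$, and $x_{2n}=d+1-x_{2n-1}$ otherwise.

The only reward is $(1+\lambda(x_{2n}))/2=(1+b\lambda(x_{2n-1}))/2$. Without hints, a good policy plays $b=\sigma(x_0)\chi_\theta(c)$. The hints are there to supply a chosen amount of past sufficiency.

**Lemma 3.2 (Sufficiency of the Hard Class).** For $H>2n(k+1)$, the class has rank at most $d$ and satisfies Assumption 2.1 with the kernel (1) and $\kappa=d+1$. If $\zeta>0$, it also satisfies Assumption 2.2 with $\Gamma=3n/\zeta$ for every $\ell\ge k+1$.

*Proof.* The proof is in §A.2. ∎

### 3.2 Imprinting the History on the State

Now consider any class that satisfies Assumption 2.1. Its filters need not forget. For example, suppose a bit is displayed at step $1$ and must be guessed at the end, while a "peek" action displays it again and forfeits the reward. This model is future sufficient with $k=1$ and constant $\kappa$, yet the optimal policy remembers the bit throughout.

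Fix an integer $J$, and set
$$L=(k+1)J,\qquad W=L+k+2,\qquad B=2A\kappa H.$$
Let $w_i=(o_{i+1},a_{i+1},\dots,o_{i+W})$ denote a window with uniformly random actions. Given a deterministic policy $\pi$, let $\mathbb E_i$ be the expectation under $\theta^*$ when $\pi$ chooses $a_1,\dots,a_i$ and all later actions are uniform.

**Definition 3.3 (Null Function).** A bounded function $f(w_i)$ is *$\theta$-null* if $\mathbb E^\theta[f(w_i)\mid q_i=q]=0$ for every $q$.

Under $\theta$, such a function has mean zero after every roll-in. A nonzero mean in the data is therefore evidence against $\theta$.

**Lemma 3.4 (Value Decomposition).** For every $\theta$ and deterministic $\pi$, there are functions $g(z_1)$ and $\rho_h(o_{1:h-1};w_{h-1})$, determined by $(\theta,\pi)$, with $|g|\le\kappa H$ and $|\rho_h|\le B$, such that
$$V^\pi(\theta^*)-V^\pi(\theta)=\mathbb E_0g-\mathbb E^\theta g+\sum_{h=1}^H\mathbb E_{h-1}\rho_h .$$
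Here $\mathbb E^\theta g$ uses uniform actions. For every $o_{1:h-1}$, the function $\rho_h(o_{1:h-1};\cdot)$ is $\theta$-null and uses the window only up to $o_{h+k+1}$.

*Proof.* The proof is in §A.3. ∎

The residual $\rho_h$ depends on the entire history, so no window reveals it. However, it depends on the history only through observations. We may therefore replace the preceding $L$ actions by uniform ones, one at a time. Let $i(h)=\max\{0,h-1-L\}$ and
$$F_i(o_{1:i};w_i)=\frac1{HB}\sum_{h=i+1}^{\min\{i+L,H\}}\rho_h\in[-1,1].\tag{2}$$
By the tower rule, $F_i(o_{1:i};\cdot)$ is $\theta$-null. Telescoping gives
$$\sum_{h=1}^H\mathbb E_{h-1}\rho_h=\sum_{h=1}^H\mathbb E_{i(h)}\rho_h+HB\sum_{i=1}^{H-1}(\mathbb E_i-\mathbb E_{i-1})F_i.\tag{3}$$

Each term of the last sum measures the effect of a single action $a_i$. We will expose it by choosing $a_i$ according to $F_i(o_{1:i};w')$, where $w'$ is a window from another episode. The other sum is controlled by the next lemma. Its proof adapts the square-root potential of Golowich et al. (2022).

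**Lemma 3.5 (Forgetting under Uniform Actions).** Let $i+L\le H$, and let $q_i$ have any law. Play uniform actions from step $i+1$, and let $u$ collect the observations and actions of steps $i+1,\dots,i+L$. Then
$$\sum_q\mathbb E\bigl|\mathbb P(q_i=q\mid u,q_{i+L})-\mathbb P(q_i=q\mid u)\bigr|\le\sqrt d\,e^{-J/(32\kappa^2)}.$$

*Proof.* The proof is in §A.4. ∎

## 4 Algorithm Description of ITC

ITC alternates between optimistic planning and data collection. For $\epsilon,\delta\in(0,1)$, set
$$J=\Bigl\lceil32\kappa^2\log\frac{8A\kappa H^2\sqrt d}{\epsilon}\Bigr\rceil,\qquad\beta=\Bigl(\frac{\epsilon}{24A\kappa dH^3}\Bigr)^2,\qquad\iota=\log\frac{3|\Theta|}\delta.$$
Let $T$ be the least positive integer with $T>Hd\log_2(1+36dA^2T^2/\beta^2)$, and let $N=\lceil12AT\iota/\beta\rceil$.

### 4.1 Data Collection

Let $(\theta^t,\pi^t)$ be the model and policy of iteration $t$. Given a function $p(o_{1:i})\in[0,1]$, the *experiment* $(t,i,p)$ follows $\pi^t$ for the first $i-1$ actions. At step $i$ it follows $\pi^t$ with probability $p(o_{1:i})$, and otherwise acts uniformly. It then records $w_i$. For $i=0$ there is no roll-in. All the randomness can be drawn in advance, so this conforms to Definition 2.3.

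Let $P^\theta_{t,i}$ be the law of the window in experiment $(t,i,0)$ under $\theta$. A *probe* is a window $w'$ drawn from
$$Q_{t,i}=\frac1{2t}\sum_{s=1}^t\bigl(P^{\theta^*}_{s,i}+P^{\theta^t}_{s,i}\bigr).\tag{4}$$
Drawing it takes either one fresh episode or one simulation of $\theta^t$. The probe defines
$$p_{w'}(o_{1:i})=\bigl(1+F_i(o_{1:i};w')\bigr)/2,$$
where $F_i$ is built from $(\theta^t,\pi^t)$.

### 4.2 Optimistic Planning

Let $\mathcal L^t(\theta)$ be the total log-likelihood of the windows stored before iteration $t$, each given its experiment. The confidence set is
$$\mathcal C^t=\{\theta\in\Theta:\mathcal L^t(\theta)\ge\max_{\theta'}\mathcal L^t(\theta')-\iota\}.$$

**Algorithm 1 (Imprint to Control).** For $t=1,\dots,T$:

1. Choose $\theta^t\in\mathcal C^t$ and a deterministic $\pi^t$ that jointly maximize $V^\pi(\theta)$.
2. For each $i=0,\dots,H-1$, repeat the following $N$ times. Draw a probe $w'\sim Q_{t,i}$. Run the experiments $(t,i,p_{w'})$, $(t,i,0)$ and $(t,i,1)$, and store their three windows.
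3. Let $\widehat V^t$ be the sum over $i$ of the average of $r(o_{i+1})$ in the experiments $(t,i,1)$.

Output the policy $\pi^t$ with the largest $\widehat V^t$.

## 5 Analysis

We begin with the lower bound. The value $\Gamma=\infty$ means that past sufficiency is not required.

**Theorem 5.1 (Short Windows).** Let $A\ge2$, $k\ge0$, $n\ge2$, $H>2n(k+1)$, and let $d\ge2$ be even. Set $\epsilon_n=2^{-10}e^{-8n/d^2}$. Let $0<\epsilon\le\epsilon_n$, $M\ge1/\epsilon^2$ and $\Gamma\in[6n,\infty]$.

There is a class of $M$ POMDPs of rank at most $d$ that satisfies Assumption 2.1 with $\kappa=d+1$, and Assumption 2.2 with $\Gamma$ for all $\ell\ge k+1$. If $W\le n(k+1)$, any $W$-window learner that is $\epsilon$-optimal with probability at least $1/2$ on every model of this class needs at least
$$\frac{\epsilon_n^2}{2\epsilon^2}\,\min\Bigl\{\frac Md,\ \frac{\Gamma^2}{72\,n^2d^2}\Bigr\}$$
episodes. This holds even if the learner may run a history-dependent policy inside the window, as long as it receives only the observations in the window.

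*Proof.* The proof is in §B.1. ∎

For $\Gamma=\infty$, the bound is at least $|\Theta|/(2d)$, whereas the cost with full trajectories is proportional to $\log|\Theta|$ (Chen et al., 2022).

For finite $\Gamma$, fix $n$ and $d$, and take $M=\lceil\max\{\Gamma^2,\epsilon^{-2}\}\rceil$. The bound becomes $\Omega(\gamma^2A^{2\ell}/\epsilon^2)$, while $\log|\Theta|$ is only logarithmic. This factor appears in the guarantee of ETC. No better estimator, exploration rule or analysis can remove it while keeping the same windows.

**Theorem 5.2 (Long Windows).** Under Assumption 2.1 alone, Algorithm 1 outputs an $\epsilon$-optimal policy with probability at least $1-\delta$. Its window length is
$$W=O\bigl((k+1)\kappa^2\log(A\kappa dH/\epsilon)\bigr),$$
and its number of episodes is at most
$$4HTN=\widetilde O\bigl(\kappa^2A^3d^4H^9\log(|\Theta|/\delta)/\epsilon^2\bigr).$$

*Proof.* The proof is in §B.3. ∎

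The dependence on $\kappa=\nu A^k$, $\log|\Theta|$ and $\epsilon$ is the one that Chen et al. (2022) obtain from full trajectories. The remaining powers of $A$, $d$ and $H$ are larger, and we have not optimized them. Although ITC looks $L$ steps into the past, it pays no factor $A^L$.

**Corollary 5.3 (Critical Window Length).** Let $W^*=(k+1)\kappa^2\log(1/\epsilon)$. Suppose that $3\le\kappa\le d$, $H\ge W^*$, and $\epsilon\le\min\{2^{-20},1/(AdH)\}$. Consider classes of rank at most $d$ that satisfy Assumption 2.1.

1. If $W\le W^*/140$, then for every $M\ge1/\epsilon^2$, some class of size $M$ forces every $W$-window learner to use at least $M/(2d)$ episodes.
2. If $W\ge140\,W^*$, every class can be learned from windows of length $W$ with the number of episodes in Theorem 5.2.

*Proof.* The proof is in §B.4. ∎

## 6 Conclusion

Past sufficiency is necessary for efficient learning from short windows in the worst case, and ETC pays the right power of its constant. Once the window is longer than a constant multiple of $(k+1)\kappa^2\log(1/\epsilon)$, the condition can be dropped, because the learner can pass information from the history to the window through the state. Our results are statistical and, like ETC, take optimistic planning as given. We have not determined the critical length when the rank is much smaller than $\kappa$.

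## List of Notation

| Notation | Meaning |
|---|---|
| $\kappa,\Gamma$ | The condition numbers $\nu A^k$ and $\gamma A^\ell$ |
| $\lambda,\sigma$ | The centered position and its sign |
| $\Delta,\zeta$ | The strengths of the secret and of the hints |
| $w_i$ | The window that starts at $o_{i+1}$ |
| $\mathbb E_i$ | The true expectation with $i$ policy actions, then uniform actions |
| $\rho_h,F_i$ | The residuals of Lemma 3.4 and their scaled sums (2) |
| $Q_{t,i}$ | The law (4) of a probe |

## A Proof of Preliminary Results

### A.1 Proof of Lemma 3.1

The value $x$ occurs $1+\mathbb 1\{x=i\}-\mathbb 1\{x=j\}$ times in the list, and these counts sum to $d^2$ over $(i,j)$. This proves the normalization and part 1. Under the prior $p$, the probability of $(i,j,y)$ is $p(R_{ij}(y))/d^2$, which proves part 2.

The list has $x+\mathbb 1\{i\le x\}-\mathbb 1\{j\le x\}$ entries that are at most $x$. Hence $x$ can occur only in positions $x-1$, $x$ and $x+1$. It occurs in position $x+1$ exactly when $i\le x<j$, and in position $x-1$ exactly when $j<x\le i$. Therefore
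$$\mathbb E[y-x\mid x]=\frac{x(d-x)-(x-1)(d-x+1)}{d^2}=\frac{\lambda(x)}d.$$
Since $\lambda$ is affine with slope $-2/d$, part 3 follows. ∎

### A.2 Proof of Lemma 3.2

Let $q_h$ be the position after step $h$, including the reflection once it has been chosen. Before round $0$ and after round $2n$, let it take a single value. Let $s_h$ consist of $o_h$ and the new position before any reflection. This puts the class in the form of §2.

**Future Sufficiency.** If $q_{h-1}$ takes a single value, the observations in $z_h$ are uniform on their support, where $G^{-1}p(z)=A^{-k}$. Otherwise $z_h$ contains exactly one round. If this is round $2n$, then $G^{-1}p(z)=A^{-k}e_{x_{2n}}$.

For the remaining rounds, the displayed coordinates other than $(i,j)$ are uniform on some number $C$ of values, independently of $(q_{h-1},i,j)$. Lemma 3.1 gives
$$p(z)=\frac{\mathbf 1+e_i-e_j}{d^2C},\qquad G=\frac{A^k}{d^4C}\bigl((d^2-2)\mathbf 1\mathbf 1^\top+2dI\bigr),$$
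and hence
$$G^{-1}p(z)=A^{-k}\Bigl(\frac{\mathbf 1}d+\frac d2(e_i-e_j)\Bigr).$$
In every case $\|G^{-1}p(z)\|_1\le(d+1)A^{-k}$. The components of $\psi$ are densities, so $\kappa=d+1$ is valid.

**Past Sufficiency.** Only the case in which $q_{h-1}$ takes $d$ values needs proof. The preceding $k+1$ steps contain a round $t$, and $q_{h-1}$ equals $x_t$ up to a reflection known from the fixed actions. If $t=0$, then $x_t$ is displayed.

Otherwise $y'_t$ is uniform under every $\theta$ and every policy, because $\chi_\theta$ has mean zero. It is also independent of $u_t$. So for $u\le d$,
$$\mathbb P(u_t=u\mid x_t=q)=\frac{1-\zeta+\zeta d\,\mathbb 1\{u=q\}}{nd}.$$
It follows that the vector
$$\frac{\mathbf 1}d+\frac n\zeta\,\mathbb 1\{u_t\le d\}\Bigl(e_{u_t}-\frac{\mathbf 1}d\Bigr)$$
has conditional mean $e_q$ given $x_t=q$. Its $\ell_1$ norm is at most $3n/\zeta$. Averaging this decoder over the $A^\ell$ action sequences gives a left inverse of norm at most $3n/(\zeta A^\ell)$. ∎

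### A.3 Proof of Lemma 3.4

Write the action of $\pi$ as a function $\pi(o_{1:h})$ of the observations. Let $\alpha_h(o_{1:h-1};s)\in[0,H]$ be the expected reward of steps $h,\dots,H$ under $\theta$, when $s_h=s$ and $\pi$ continues from the prefix $o_{1:h-1}$. Define $g_{H+1}=0$ and
$$g_h(o_{1:h-1};z)=A^k\int\alpha_h(o_{1:h-1};s)\,\mathbb U^{\theta,\dagger}_h(s\mid z)\,ds.$$
Then $|g_h|\le\kappa H$. For uniform actions and any fixed prefix, Assumption 2.1 gives
$$\mathbb E^\theta[g_h(o_{1:h-1};z_h)\mid q_{h-1}]=\mathbb E^\theta[\alpha_h(o_{1:h-1};s_h)\mid q_{h-1}].\tag{5}$$

Set $g=g_1$ and
$$\rho_h=r(o_h)+A\,\mathbb 1\{a_h=\pi(o_{1:h})\}\,g_{h+1}(o_{1:h};z_{h+1})-g_h(o_{1:h-1};z_h).$$
Thus $|\rho_h|\le1+(A+1)\kappa H\le B$. To compute its mean under $\theta$ given $q_{h-1}$, condition on $(o_h,a_h,q_h)$ and use (5) to replace $g_{h+1}$ by $\alpha_{h+1}$. The first two terms then have the same mean as $\alpha_h$. By (5) again, $\rho_h$ is $\theta$-null.

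Under $\theta^*$, importance weighting gives
$$\mathbb E_{h-1}\rho_h=\mathbb E^{\theta^*,\pi}r(o_h)+\mathbb E_hg_{h+1}-\mathbb E_{h-1}g_h.$$
The sum over $h$ equals $V^\pi(\theta^*)-\mathbb E_0g$. Finally, (5) gives $\mathbb E^\theta g=V^\pi(\theta)$. ∎

### A.4 Proof of Lemma 3.5

For any law of $q_{h-1}$ and any function $f$, apply Assumption 2.1 to $\sum_q\mathbb P(q)f(q)\psi_{h-1}(\cdot\mid q)$. With uniform actions, this yields
$$\mathbb E\bigl|\mathbb E[f(q_{h-1})\mid s_h]\bigr|\le\kappa\,\mathbb E\bigl|\mathbb E[f(q_{h-1})\mid z_h]\bigr|.\tag{6}$$
Taking $f=1$ shows that $\kappa\ge1$.

Fix $q$ and let $X=\mathbb 1\{q_i=q\}$. Split the $L$ steps into $J$ blocks of length $k+1$. Let $u^{(j)}$ be the data of the first $j$ blocks, let $q^{(j)}=q_{i+j(k+1)}$, and define
$$V_j=\operatorname{Var}\bigl(\mathbb E[X\mid u^{(j)},q^{(j)}]\bigm|u^{(j)}\bigr).$$
We claim that
$$\mathbb E\bigl[\sqrt{V_{j+1}}\bigm| u^{(j)}\bigr]\le\Bigl(1-\frac1{32\kappa^2}\Bigr)\sqrt{V_j}.\tag{7}$$

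Condition on $u^{(j)}$. If $V_j=0$, then $V_{j+1}=0$ by the Markov property. Otherwise, center and scale $\mathbb E[X\mid u^{(j)},q^{(j)}]$ to obtain a function $f(q^{(j)})$ with mean zero and variance one. Let $s$ be the next state, let $Z$ be the data of the next block, and let $\bar f=\mathbb E[f\mid s]$. Define
$$Y_1=\sqrt{\operatorname{Var}(\bar f\mid Z)},\qquad Y_2=\mathbb E[f\mid Z],\qquad Y_3=\sqrt{\mathbb E[\operatorname{Var}(f\mid s)\mid Z]}.$$

The variables $X\to q^{(j)}\to s\to(Z,q^{(j+1)})$ form a Markov chain. Hence $\mathbb E[f^2\mid Z]=\|Y\|_2^2$ and
$$V_{j+1}=V_j\operatorname{Var}\bigl(\mathbb E[\bar f\mid Z,q^{(j+1)}]\bigm|Z\bigr)\le V_jY_1^2 .$$
Let $D^2=\mathbb E\|Y-e_1\|_2^2=2(1-\mathbb EY_1)$. Then $\mathbb E|Y_2|\le D$ and $\mathbb EY_3^2\le D^2$. By the Cauchy–Schwarz inequality,
$$\mathbb E\bigl|\|Y\|_2^2-1\bigr|\le\mathbb E\bigl[\|Y-e_1\|_2(\|Y\|_2+1)\bigr]\le2D.$$

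Applying (6) to $f$ and to $f^2-1$ gives
$$\mathbb E|\bar f|\le\kappa D,\qquad\mathbb E|\bar f^2-1|\le\mathbb E\bigl|\mathbb E[f^2\mid s]-1\bigr|+\mathbb EY_3^2\le2\kappa D+D^2.$$
Every real $x$ satisfies $|x|+|x^2-1|\ge1$. Therefore $3\kappa D+D^2\ge1$, which forces $D\ge1/(4\kappa)$. Since $\mathbb EY_1=1-D^2/2$, this proves (7).

The $q$-th term in the lemma is at most $\mathbb E\sqrt{V_J}\le e^{-J/(32\kappa^2)}\sqrt{\mathbb P(q_i=q)}$. Summing over $q$ completes the proof. ∎

## B Proof of Main Results

### B.1 Proof of Theorem 5.1

Take the hard class with $\Delta=\epsilon/(2\epsilon_n)$ and $\zeta=3n/\Gamma$. Both are at most $1/2$, and Lemma 3.2 verifies the assumptions.

Let $\mathbb P_\circ$ be the reference model with $\Delta=0$. Under any policy, the likelihood ratio of a complete episode, hidden variables included, is
$$\frac{d\mathbb P_\theta}{d\mathbb P_\circ}=1+\Delta\chi_\theta(c)\,\xi,\qquad\xi=\lambda(y_n)\sigma(y'_n).\tag{8}$$

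**Lemma B.1 (Information in a Window).** For any policy and any window of at most $n(k+1)$ steps, the laws of its observations satisfy
$$\frac1M\sum_\theta\mathrm{KL}(\mathbb P_\circ\,\|\,\mathbb P_\theta)\le\Delta^2\max\{8\zeta^2d^2,\ d/M\}.$$

*Proof.* The proof is in §C.1. ∎

**Part I: A Policy Is Good for Few Models.** Let $\mathcal E$ be the event that no hint is live. By Lemma 3.1,
$$c_0:=\mathbb E_\circ\bigl[\mathbb 1_{\mathcal E}\,\sigma(x_0)\,\xi\,\lambda(x_{2n-1})\bigr]=\frac14\Bigl(1-\frac1n\Bigr)^{2n-1}\Bigl(1-\frac2{d^2}\Bigr)^{2n-1}\ge16\epsilon_n.$$
Here we used $(1-1/n)^n\ge1/4$ and $1-2/d^2\ge e^{-4/d^2}$.

Fix a policy, and let $b$ be its sign. Modify it to play $b^*=\sigma(x_0)\chi_\theta(c)$ on $\mathcal E$, which is known when the sign is chosen. Under $\theta$, the modification gains
$$\tfrac12\mathbb E_\theta[\mathbb 1_{\mathcal E}(b^*-b)\lambda(x_{2n-1})].$$
Under $\mathbb P_\circ$ and on $\mathcal E$, the position $x_{2n-1}$ is uniform given all observations through round $2n-1$. So the constant term in (8) contributes nothing, and the gain equals
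$$\frac\Delta2\bigl(c_0-\mathbb E_\circ[\chi_\theta(c)Y]\bigr),\qquad Y=\mathbb 1_{\mathcal E}\,b\,\xi\,\lambda(x_{2n-1}).$$

If $\mathbb E_\circ[\chi_\theta Y]\le c_0/2$, the gain is at least $2\epsilon$. Since $|Y|\le1$, Bessel's inequality gives $\sum_\theta\mathbb E_\circ[\chi_\theta Y]^2\le1$. The policy is therefore $\epsilon$-optimal for at most $4/c_0^2\le M/4$ models.

**Part II: Counting Episodes.** Suppose the learner uses $K$ episodes, and draw $\theta$ uniformly. With data from $\mathbb P_\theta$, its output is $\epsilon$-optimal for $\theta$ with probability at least $1/2$. With data from $\mathbb P_\circ$, Part I bounds this probability by $1/4$.

By the inequalities of Pinsker and Jensen, the average KL divergence between the two transcripts is at least $1/8$. In the chain rule, the learner's choices are averaged under $\mathbb P_\circ$, which does not depend on $\theta$. Lemma B.1 thus gives
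$$K\Delta^2\max\{8\zeta^2d^2,\ d/M\}\ge1/8.$$
Substituting $\Delta$ and $\zeta$ proves the theorem. ∎

### B.2 Confidence Set Analysis

We need two lemmas. The first is the usual likelihood argument (Zhang, 2006). Let $\mathcal H_{s,i}(\theta)$ be the sum, over the three experiments at $(s,i)$, of $D_{\rm H}^2$ between the window laws under $\theta$ and $\theta^*$. The term with a probe is averaged over $Q_{s,i}$.

**Lemma B.2 (Good Event).** With probability at least $1-2\delta/3$, for all $t$ we have $\theta^*\in\mathcal C^t$, and every $\theta\in\mathcal C^t$ satisfies
$$\sum_{s<t}\sum_i\mathcal H_{s,i}(\theta)\le3\iota/N.$$

*Proof.* The proof is in §C.2. ∎

The second lemma explains why a probe from another episode can stand in for the actual future. For a kernel $P(dw\mid q)$, write $v_f(q)=\int f(w)P(dw\mid q)$.

**Lemma B.3 (Decoupling).** Let $\mu$ be a law on $[d]$, and let $Q$ be a law with $\sum_q\mu(q)P(\cdot\mid q)\le2TQ$. Let $m(w)\in\mathbb R^d$ satisfy $|m(w)_q|\le A\mu(q)$. Suppose that every linear combination $f$ of the coordinates of $m$ satisfies
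$$\mathbb E_{w'\sim Q}\langle v_f,m(w')\rangle^2\le b_1\|f\|_Q^2+b_2\|f\|_\infty^2.$$
Then
$$\Bigl|\sum_q\int m(w)_q\,P(dw\mid q)\Bigr|\le d\bigl(b_1+A\sqrt{2Tb_2}\bigr)^{1/2}.$$

*Proof.* The proof is in §C.3. ∎

### B.3 Proof of Theorem 5.2

Work on the event of Lemma B.2, and set $\eta=\beta^2/(12TdA^2)$.

**Part I: An Iteration That Is Already Covered.** We use determinant doubling, as in Abbasi-Yadkori et al. (2011). Let $\mu^0,\mu^1,\mu^{w'}$ be the true laws of $q_i$ in the three experiments at $(t,i)$. Define
$$S_{t,i}=\mu^0\mu^{0\top}+\mu^1\mu^{1\top}+\mathbb E_{w'\sim Q_{t,i}}\bigl[\mu^{w'}\mu^{w'\top}\bigr],\qquad\Lambda_{t,i}=\eta I+\sum_{s<t}S_{s,i}.$$
If $S_{t,i}\not\preceq\Lambda_{t,i}$, then $\det\Lambda_{t+1,i}\ge2\det\Lambda_{t,i}$. Since $\operatorname{tr}S_{t,i}\le3$, this happens at most $d\log_2(1+3T/\eta)$ times for each $i$.

By the choice of $T$, some $t$ has $S_{t,i}\preceq\Lambda_{t,i}$ for all $i$. Moreover $t\ge2$, because $\|\mu^1\|_2^2\ge1/d>\eta$. Fix this $t$, and write $\theta=\theta^t$ and $\pi=\pi^t$.

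**Part II: Null Functions Have Small Means.** Fix $i$, write $Q=Q_{t,i}$, and let $P(\cdot\mid q)$ be the true law of $w_i$ given $q_i=q$. Let $f$ be $\theta$-null.

Consider an experiment at $(s,i)$ with $s<t$, in which $q_i$ has true law $\mu$. It differs from $(s,i,0)$ only in the choice of $a_i$. So its window laws are at most $AP^{\theta^*}_{s,i}$ under $\theta^*$ and at most $AP^\theta_{s,i}$ under $\theta$. Since $\mathbb E^\theta f=0$, the Cauchy–Schwarz inequality and (4) give
$$\langle v_f,\mu\rangle^2=\bigl(\mathbb E^{\theta^*}f-\mathbb E^\theta f\bigr)^2\le2D_{\rm H}^2\cdot\bigl(\mathbb E^{\theta^*}f^2+\mathbb E^\theta f^2\bigr)\le4AT\,D_{\rm H}^2\,\|f\|_Q^2.$$
Sum over the earlier experiments, averaging over their probes. Lemma B.2 and $12AT\iota/N\le\beta$ yield, for all $\theta$-null $f$ at once,
$$v_f^\top S_{t,i}v_f\le v_f^\top\Lambda_{t,i}v_f\le\beta\|f\|_Q^2+\eta d\|f\|_\infty^2.\tag{9}$$
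As $\eta d\le\beta$, it follows that
$$|\mathbb E_if|=|\langle v_f,\mu^1\rangle|\le\sqrt{2\beta}\,\|f\|_\infty.\tag{10}$$

**Part III: The Terms $\mathbb E_{i(h)}\rho_h$.** If $i(h)=0$, then $\rho_h$ is a $\theta$-null function of $w_0$, and (10) applies directly.

Otherwise let $i=i(h)=h-1-L$. Split $w_i$ into the part $u$ from steps $i+1,\dots,h-1$ and the remainder $y$. Let $\rho^q(u,y)$ be the average of $\rho_h$ over $o_{1:i}$, drawn from its law given $q_i=q$. For each fixed $u$, this function has mean zero given $q_{h-1}$ under $\theta$.

Under $\mathbb E_i$, the prefix $o_{1:i}$ is independent of $w_i$ given $q_i$. Also, $y$ is independent of $q_i$ given $(u,q_{h-1})$. Hence
$$\mathbb E_i\rho_h=\mathbb E_i\sum_q\mathbb P(q_i=q\mid u,q_{h-1})\,\rho^q(u,y).$$
The function $f(w_i)=\sum_q\mathbb P(q_i=q\mid u)\rho^q(u,y)$ is $\theta$-null and bounded by $B$. Where the conditional probabilities are undefined, we take any probability vector. Comparing $\mathbb E_i\rho_h$ with $\mathbb E_if$ by Lemma 3.5, and then using (10), we obtain
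$$|\mathbb E_{i(h)}\rho_h|\le B\sqrt{2\beta}+B\sqrt d\,e^{-J/(32\kappa^2)}\le B\sqrt{2\beta}+\frac\epsilon{4H}.\tag{11}$$

**Part IV: The Terms $(\mathbb E_i-\mathbb E_{i-1})F_i$.** For a fixed window $w$, define
$$m(w)_q=(\mathbb E_i-\mathbb E_{i-1})\bigl[F_i(o_{1:i};w)\,\mathbb 1\{q_i=q\}\bigr].$$
Under both expectations, $w_i$ is independent of $o_{1:i}$ given $q_i$ and has law $P(\cdot\mid q_i)$. Thus
$$(\mathbb E_i-\mathbb E_{i-1})F_i=\sum_q\int m(w)_q\,P(dw\mid q).$$

We check the hypotheses of Lemma B.3 with $\mu=\mu^0$. The domination by $2TQ$ follows from (4). The signed measure $\mathbb E_i-\mathbb E_{i-1}$ has density $A\mathbb 1\{a_i=\pi(o_{1:i})\}-1$ with respect to $\mathbb E_{i-1}$, so $|m(w)_q|\le A\mu^0(q)$. Each coordinate of $m$ is $\theta$-null, since it is a signed average of the functions $F_i(o_{1:i};\cdot)$.

Finally, the definition of $p_{w'}$ gives the imprinting identity
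$$m(w')=2\mu^{w'}-\mu^0-\mu^1.$$
By the Cauchy–Schwarz inequality, $\mathbb E_{w'}\langle v_f,m(w')\rangle^2\le6v_f^\top S_{t,i}v_f$. So (9) supplies the last hypothesis with $b_1=6\beta$ and $b_2=6\eta d$. As $A\sqrt{2Tb_2}=\beta$, we conclude that
$$|(\mathbb E_i-\mathbb E_{i-1})F_i|\le d\sqrt{7\beta}.\tag{12}$$

**Part V: The Value of the Output.** Since $t\ge2$, Lemma B.2 applies to the experiment $(1,0,0)$. It gives
$$|\mathbb E_0g-\mathbb E^\theta g|\le2\kappa H\sqrt{3\iota/N}\le B\sqrt\beta/4.$$
Combining this with Lemma 3.4, (3), (11) and (12) yields
$$|V^\pi(\theta)-V^\pi(\theta^*)|\le\frac\epsilon4+B\sqrt\beta\Bigl(\frac14+\sqrt2H+\sqrt7H(H-1)d\Bigr)\le\frac\epsilon4+3H^2Bd\sqrt\beta=\frac\epsilon2.$$
By optimism, $V^\pi(\theta)$ is at least the optimal value of $\theta^*$. Hence $\pi^t$ is $\epsilon/2$-optimal.

Given the earlier iterations, each $\widehat V^s$ is a sum of $HN$ independent terms in $[0,1/N]$, with total mean $V^{\pi^s}(\theta^*)$. By Hoeffding's inequality, all $T$ estimates are within $\epsilon/4$ of their means, except with probability $2Te^{-N\epsilon^2/(8H)}\le\delta/3$. The output is then $\epsilon$-optimal.

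Each repetition uses at most four episodes, and $T=\widetilde O(Hd)$. This gives the stated count. ∎

### B.4 Proof of Corollary 5.3

Let $d'$ be the largest even integer at most $\kappa-1$, so that $d'\ge2\kappa/5$. Take
$$n=\Bigl\lfloor\frac{d'^2}8\log\frac{2^{-10}}\epsilon\Bigr\rfloor.$$
Since $\epsilon\le2^{-20}$, we have $n\ge3$ and
$$n\ge\frac34\cdot\frac{d'^2}{16}\log(1/\epsilon)\ge\frac{\kappa^2\log(1/\epsilon)}{140}.$$
Also $2n(k+1)<W^*\le H$ and $\epsilon\le2^{-10}e^{-8n/d'^2}$. Theorem 5.1 with rank $d'$ and $\Gamma=\infty$ proves part 1.

For part 2, the hypotheses give $8A\kappa H^2\sqrt d/\epsilon\le\epsilon^{-4}$. The window of Algorithm 1 therefore has length at most $(k+1)(J+2)\le140\,W^*$. ∎

## C Proof of Auxiliary Results

### C.1 Proof of Lemma B.1

Let $w$ denote the observations in the window. By (8), their likelihood ratio is $1+\Delta\,\mathbb E_\circ[\chi_\theta\xi\mid w]$. Since $-\log(1+x)\le-x+x^2$ for $x\ge-1/2$,
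$$\mathrm{KL}(\mathbb P_\circ\,\|\,\mathbb P_\theta)\le\Delta^2I_\theta,\qquad I_\theta=\mathbb E_\circ\bigl[\mathbb E_\circ[\chi_\theta\xi\mid w]^2\bigr].$$
The window contains at most $n$ rounds, and hence at most one of the rounds $0$, $n$ and $2n$.

**Case 1: It contains neither round $n$ nor round $2n$.** Then $c$ is independent of $(w,\xi)$ under $\mathbb P_\circ$, so $I_\theta=0$.

**Case 2: It contains round $n$.** Let $w^-$ be the part of the window up to and including $(i_n,j_n)$. Under $\mathbb P_\circ$, the position $y_n'$ and the rest of the window are jointly independent of $(w^-,y_n)$. Hence
$$|\mathbb E_\circ[\chi_\theta\xi\mid w]|\le|\mathbb E_\circ[\lambda(y_n)\mid w^-]|.$$

The window omits round $0$, so the posterior of the position starts uniform. We track the ratio of its largest to its smallest entry. By Lemma 3.1, a Moran move does not increase this ratio. A live hint sends $p$ to $(1-\zeta)p+\zeta e_u$. Since $\max p\ge1/d$ and $\zeta\le1/2$, this multiplies the ratio by at most $1+2\zeta d$.

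If $w^-$ contains $R$ live hints, every posterior mass is therefore at least $e^{-2\zeta dR}/d$. As $\lambda$ has mean zero under the uniform law,
$$|\mathbb E_\circ[\lambda(y_n)\mid w^-]|\le1-e^{-2\zeta dR}\le2\zeta dR.$$
The count $R$ is binomial with at most $n$ trials and success probability $1/n$. Thus $\mathbb ER^2\le2$ and $I_\theta\le8\zeta^2d^2$.

**Case 3: It contains round $2n$.** Write $w=(\tilde w,x_{2n})$. Under $\mathbb P_\circ$, the part $\tilde w$ is unaffected by actions and independent of $c$. So $\mathbb P_\circ(w\mid c)\le\mathbb P_\circ(\tilde w)$.

Let $\mathbb 1_w$ be the indicator of observing $w$. Bessel's inequality in the variable $c$ gives
$$\sum_\theta\mathbb E_\circ[\chi_\theta\xi\mathbb 1_w]^2\le\mathbb E_c\bigl[\mathbb P_\circ(w\mid c)^2\bigr]\le\mathbb P_\circ(\tilde w)\,\mathbb P_\circ(w).$$
Dividing by $\mathbb P_\circ(w)$ and summing over $w$ yields $\sum_\theta I_\theta\le d$. ∎

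### C.2 Proof of Lemma B.2

Enumerate the stored windows. Let $r_j$ be the likelihood ratio of $\theta$ to $\theta^*$ for window $j$, given its experiment. Let $h_j$ be the conditional mean of the corresponding $D_{\rm H}^2$, given everything before that experiment and its probe. Then $r_j$ has conditional mean at most one, and $\sqrt{r_j}$ has conditional mean $1-h_j/2$.

So $\prod_jr_j$ and $\prod_j\sqrt{r_j}\,e^{h_j/2}$ are nonnegative supermartingales. By Ville's inequality and a union bound, with probability at least $1-2\delta/3$, both stay below $e^\iota$ for all $\theta$ and at all times.

The first bound gives $\theta^*\in\mathcal C^t$. For $\theta\in\mathcal C^t$, the windows stored before iteration $t$ satisfy $\sum_j\log r_j\ge-\iota$. The second bound then gives $\sum_jh_j\le3\iota$, and this sum equals $N\sum_{s<t}\sum_i\mathcal H_{s,i}(\theta)$. ∎

### C.3 Proof of Lemma B.3

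Discard the coordinates with $\mu(q)=0$. Set $\widehat m(w)_q=m(w)_q/\sqrt{\mu(q)}$ and $\widehat v_f(q)=\sqrt{\mu(q)}\,v_f(q)$. Then
$$\|\widehat m(w)\|_2\le A,\qquad\langle\widehat v_f,\widehat m(w)\rangle=\langle v_f,m(w)\rangle,\qquad\|\widehat v_f\|_2^2\le2T\|f\|_Q^2,$$
where the last bound follows from Jensen's inequality and the domination by $2TQ$.

Let $(\omega_l)$ be an orthonormal eigenbasis of $\Sigma=\mathbb E_Q[\widehat m\widehat m^\top]$, with eigenvalues $\tau_l$. Put $f_l(w)=\langle\omega_l,\widehat m(w)\rangle$ and $x_l=\langle\widehat v_{f_l},\omega_l\rangle$. Then $\|f_l\|_Q^2=\tau_l$ and $\|f_l\|_\infty\le A$. Expanding $\widehat m=\sum_lf_l\omega_l$ shows that
$$\sum_q\int m(w)_q\,P(dw\mid q)=\sum_lx_l.$$

We have two bounds on each $x_l$, namely
$$x_l^2\le2T\tau_l\qquad\text{and}\qquad\tau_lx_l^2\le\widehat v_{f_l}^\top\Sigma\,\widehat v_{f_l}\le b_1\tau_l+b_2A^2.$$
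Use the first if $\tau_l\le A\sqrt{b_2/(2T)}$, and the second otherwise. In both cases $x_l^2\le b_1+A\sqrt{2Tb_2}$. Summing $|x_l|$ over the at most $d$ indices proves the lemma. ∎
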